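\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\Lim}{LIM}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{\bf An Axiomatic Classification of Rules for Selecting Valid Instruments with Multiple Endogenous Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When instruments disagree, a rule such as the plurality rule has to decide which of them are valid. We classify such rules in the linear model with at least two endogenous regressors. Suppose that a rule always gives an answer, is invariant to reparametrisation and to measurement error, keeps an answer on which two sets of instruments agree, and responds to replication. Suppose also that it either selects a just-identified estimand or is continuous and convex-valued. We prove that, with uncorrelated instruments, its answers minimise the sum of the $p$-th powers of the absolute standardised direct effects, for a single $p\ge0$. A stronger agreement condition extends this to correlated instruments. Within the class, and up to ties, only plurality ignores the distribution of the instruments. With uncorrelated instruments, only two-stage least squares is unaffected by splitting an instrument into parts. These conclusions fail with one regressor. For $0<p\le1$ we also obtain oracle selection in the presence of weak instruments, provided that the direct effects are fixed and the rule identifies the effect in the limit.
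\end{abstract}

\section{Introduction}

An instrumental variable (IV) is informative about a causal effect if it meets two conditions:
\begin{enumerate}[label=(\alph*)]
\item Relevance: it moves the endogenous regressors.
\item Exclusion: it has no other connection with the outcome.
\end{enumerate}
With more IVs than regressors, the data can show that some IVs violate (b). The reduced form cannot show which ones do, because every value of the causal effect fits it for suitable direct effects. A selection method therefore rests on a rule that picks one of these explanations. This paper determines which rules are available when there is more than one endogenous regressor.

With one regressor there is a wide choice. \citet{Han} and \citet{W19} use the median of the just-identified estimators, and \citet{Kang} penalise the direct effects by the Lasso. \citet{Guo} and \citet{W21} use the \emph{plurality} rule, under which the largest group of agreeing IVs is valid; see also \citet{Lin} and \citet{Burman}. The weighted median of \citet{Bowden} and the weighted mode of \citet{Hartwig} give each IV a vote proportional to its precision.

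\citet{AL} carry plurality over to several regressors. They cluster the just-identified estimators and look for the largest \emph{family}. They leave open how to bring the variances of these estimators into the selection, and how to treat weak IVs in theory. \citet{Liang} and \citet{Mei} give generalised majority and plurality conditions, and \citet{Grant} use median regression of the reduced-form coefficients. Each of these papers starts from a particular rule. We start from properties that a rule may be asked to have, and find the rules that have them.

We ask that the answer respect changes of parametrisation and ignore classical measurement error. If two sets of IVs give the same answer, so should their union. Enough replications of an IV should outweigh one IV of similar strength. Finally, the rule should be a selection rule, or else continuous and convex-valued. With two or more regressors this leads to three results.
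\begin{enumerate}
\item Every such rule minimises $\sum_j|\alpha_j/\omega_j|^p$ for some $p\ge0$, where $\alpha_j/\omega_j$ is the standardised direct effect of IV $j$. Selection rules have $p\le1$. This holds for uncorrelated IVs, and for all IVs if the condition on unions is imposed on correlated sets as well (Theorem \ref{th:main}).
\item Up to ties, plurality is the only such rule that depends on the regression coefficients alone. The median, the weighted median and the weighted mode have no extension in the class (Corollaries \ref{co:plur} and \ref{co:ext}).
\item Suppose that the answer must not depend on whether an uncorrelated IV is entered whole or in parts. Then on uncorrelated IVs the rule is two-stage least squares (2SLS) with every IV treated as valid. In particular, no selection rule in the class has this property (Theorem \ref{th:split}).
\end{enumerate}
All three statements are false with one regressor, so the passage to two regressors changes what a method can achieve. We also show that the rules with $0<p\le1$ can be implemented without screening for weak IVs, under their own identification condition and with fixed direct effects (Theorem \ref{th:weak}).

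The condition on unions is the consistency axiom of voting theory, and separating the profiles of two winners by a linear functional is an idea of \citet{Smith}, \citet{Young} and \citet{Myerson}. Their scoring theorems use all permutations of a finite set of candidates. \citet{Pivato} treats infinite sets, with comparisons in ordered groups, and \citet{GS} apply a similar axiom to rankings of statistical hypotheses. Here the candidates form a continuum, only affine symmetries are available, and no ranking is given. For scalar statistical functionals the axiom appears as convexity of level sets \citep{Weber,BB}. The closest result for linear problems is that of \citet{Csiszar}, who derives least squares and entropy from axioms for selecting a point of an affine set. His axioms link sets of different dimensions and require a unique, continuous choice, which excludes plurality. Power criteria themselves are well known \citep{FF,Chartrand}. The new point is that they are forced.

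Section \ref{sec:model} sets out the model and the assumptions, and Section \ref{sec:results} states the results. Section \ref{sec:ex} works through an example with two regressors, and Section \ref{sec:conc} concludes. Appendix \ref{app:disc} discusses the role of each assumption. Appendix \ref{app:proofs} contains the proofs.

\section{Model and Assumptions}\label{sec:model}

There are $n$ observations on an outcome $\mathbf y$, on $P$ endogenous regressors $\mathbf D$ and on $J$ candidate IVs $\mathbf Z$. The number $P$ is fixed, while models with different $J$ will be compared. Points of $\R^P$ are written $a$ and $b$, and $\|\cdot\|$ is the Euclidean norm. We set $|r|^0=1$ for $r\neq0$ and $|0|^0=0$.

\subsection{Model Setup}

The structural equation and the first stage are
\begin{equation}\label{eq:model}
\mathbf y=\mathbf D\bm\beta+\mathbf Z\bm\alpha+\mathbf u,\qquad \mathbf D=\mathbf Z\bm\gamma+\bm\varepsilon ,
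\end{equation}
with errors uncorrelated with the IVs. The valid IVs are $\mathcal V=\{j:\alpha_j=0\}$. The reduced-form coefficient of the outcome is $\bm\Gamma=\bm\gamma\bm\beta+\bm\alpha$. Let $\bm\gamma_j'$ be row $j$ of $\bm\gamma$. Let $\mathbf Q$ be the covariance matrix of the IVs and $\bm\Sigma$ that of the $P+1$ reduced-form errors.

By a \emph{model} we mean any $M=(\bm\gamma,\bm\Gamma,\mathbf Q,\bm\Sigma)$ in which $\bm\gamma$ has rank $P$ and both covariance matrices are positive definite. It is \emph{uncorrelated} if $\mathbf Q$ is diagonal. Put $\omega_j^2=(\mathbf Q^{-1})_{jj}$ and
\[
m_j(b)=\frac{\Gamma_j-\bm\gamma_j'b}{\omega_j}.
\]
This is the standardised direct effect that IV $j$ must have if $\bm\beta=b$. We say that IV $j$ is \emph{valid at} $b$ if $m_j(b)=0$.

\begin{definition}
A point $b$ is a \emph{just-identified estimand} of $M$ if the first stages of the IVs that are valid at $b$ have rank $P$.
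\end{definition}

\noindent There are finitely many such points, one for each family of \citet{AL}.

\begin{definition}
A \emph{rule} $F$ assigns to every model $M$ a nonempty set $F(M)\subseteq\R^P$ of \emph{answers}.
\end{definition}

\noindent The identifying assumption expressed by the rule is $\bm\beta\in F(M)$. Sets are allowed so that ties need not be broken. The plurality rule, for example, returns the points at which the most IVs are valid.

\subsection{Assumptions}

\begin{assumption}[Invariance]\label{as:inv}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $F$ is unchanged if the IVs are reordered or multiplied by nonzero constants. It is also unchanged if we delete an IV that has $\bm\gamma_j=\mathbf0$ and $\Gamma_j=0$ and is uncorrelated with the others.
\item If $\mathbf D$ is replaced by $\mathbf{DA}$ and $\mathbf y$ by $\lambda\mathbf y+\mathbf{Dc}$, with $\mathbf A$ invertible and $\lambda\ne0$, then $F$ becomes $\mathbf A^{-1}(\lambda F+\mathbf c)$.
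\item $F$ is unchanged by classical measurement error in $(\mathbf y,\mathbf D)$, that is, by adding a positive semidefinite matrix to $\bm\Sigma$.
\end{enumerate}
\end{assumption}

\noindent Part (b) says, for instance, that it does not matter whether one enters current and lagged immigration, or current immigration and its change.

By (c), $F$ does not depend on $\bm\Sigma$, since $\bm\Sigma_1$ and $\bm\Sigma_2$ both give the answer of $\bm\Sigma_1+\bm\Sigma_2$. By (a), an uncorrelated model is then described by the affine functions $m_j$, up to order and signs. We write it as a formal sum $[m_1]+\dots+[m_J]$. We also write
\[
b=(t,x),\qquad x=(x_2,\dots,x_P),\qquad X=[x_2]+\dots+[x_P],
\]
so that $X$ consists of one IV for each regressor other than the first.

For a set $A$ of IVs whose first stage has rank $P$, let $M_A$ be the model that uses the IVs in $A$ and controls for the others. It has the rows $A$ of $(\bm\gamma,\bm\Gamma)$, and its inverse IV covariance is $(\mathbf Q^{-1})_{AA}$. Its functions $m_j$ are therefore those of $M$.

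\begin{assumption}[Pooling]\label{as:pool}
Let the IVs be partitioned into sets $A$ and $B$ that are uncorrelated with each other and have first stages of rank $P$. If $b\in F(M_A)\cap F(M_B)$, then $b\in F(M)$. If in addition every IV in $B$ is valid at $b$, then $F(M)=\{b\}$.
\end{assumption}

\noindent The last sentence says that unanimous confirmation breaks a tie. It adds nothing for single-valued rules. We speak of \emph{strong pooling} if the assumption also holds when $A$ and $B$ are correlated.

\begin{assumption}[Replication]\label{as:rep}
There is an integer $k\ge1$ such that, for all $0<\lambda\le2$, every answer of $k[t]+[\lambda(t-1)]+X$ has $t\le1/3$.
\end{assumption}

\noindent Here $k$ equally strong IVs put the first coefficient at zero, and one IV, at most twice as strong, puts it at one. The number $k$ may be as large as one likes.

\begin{assumption}[Form]\label{as:form}
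At least one of the following holds.
\begin{itemize}
\item[(S)] \emph{Selection rule.} For every $M$, the set $F(M)$ contains a just-identified estimand.
\item[(C)] \emph{Continuous rule.} Every $F(M)$ is compact and convex, and $F$ is upper hemicontinuous in $(\bm\gamma,\bm\Gamma)$.
\end{itemize}
\end{assumption}

\noindent Case (S) describes methods that declare enough IVs valid to identify $\bm\beta$. Case (C) includes every single-valued estimand that is continuous in the reduced form. None of the assumptions requires the rule to optimise a criterion.

\section{Classification and Its Consequences}\label{sec:results}

\subsection{The Classification Theorem}

For $0\le p<\infty$ define
\[
L_p(b)=\sum_{j=1}^J|m_j(b)|^p,\qquad F_p(M)=\argmin_{b\in\R^P}L_p(b).
\]
$F_0$ is the generalised plurality rule of \citet{Mei}. When every $P$ IVs have a first stage of full rank, it coincides with the family plurality of \citet{AL}. $F_1$ is least absolute deviations. On uncorrelated models $F_2$ is the 2SLS estimand.

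\begin{theorem}[Classification]\label{th:main}
Let $P\ge2$ and let $F$ satisfy Assumptions \ref{as:inv}--\ref{as:form}.
\begin{enumerate}[label=(\roman*)]
\item There is a unique $p\in[0,\infty)$ such that $F(M)\subseteq F_p(M)$ for every uncorrelated model. Under (S), $p\le1$. Under (C), $p\ge1$.
\item Under strong pooling, $F(M)\subseteq F_p(M)$ for every model.
\end{enumerate}
Conversely, each $F_p$ satisfies Assumptions \ref{as:inv}--\ref{as:form} and strong pooling, with (S) for $p\le1$ and (C) for $p\ge1$.
\end{theorem}

\noindent Thus the only freedom lies in the choice of $p$ and in the treatment of ties. The rule compares explanations of the data by their direct effects alone. It cannot attach to an IV a further weight that depends on the strength of its first stage.

\subsection{Plurality, Medians and Modes}

One may want an identifying assumption to restrict only $\bm\gamma$ and $\bm\alpha$. It then carries over between populations that differ only in the distribution of the IVs.

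\begin{corollary}[Plurality]\label{co:plur}
Let $P\ge2$, and let $F$ satisfy Assumptions \ref{as:inv}--\ref{as:form} and not depend on $\mathbf Q$. Then $F(M)\subseteq F_0(M)$ for every model.
\end{corollary}

For $P=1$, put $\beta_j=\Gamma_j/\gamma_j$ and $\pi_j=\gamma_j^2/\omega_j^2$ for each IV with $\gamma_j\ne0$. The $\pi_j$ are the usual first-order inverse-variance weights. The median, the weighted median and the weighted mode minimise, respectively,
\begin{equation}\label{eq:scalar}
\sum_j|\beta_j-t|,\qquad \sum_j\pi_j|\beta_j-t|,\qquad \sum_j\pi_j|\beta_j-t|^0 .
\end{equation}
Say that $F$ \emph{extends} a one-regressor rule if, for every uncorrelated one-regressor model $M$, the first coordinate of each answer of $M+X$ is an answer of that rule for $M$. In words, adding regressors that have their own separate IVs leaves the first coefficient alone.

\begin{corollary}[No extension]\label{co:ext}
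For $P\ge2$, no rule satisfying Assumptions \ref{as:inv}--\ref{as:form} extends any of the three rules in \eqref{eq:scalar}.
\end{corollary}

\subsection{Splitting an Instrument}

What counts as one IV is often a matter of bookkeeping. The shares used by \citet{AL}, for example, refer to 19 groups of origin countries, which could have been drawn more finely.

In an uncorrelated model, suppose that $\mathbf z_j$ is the sum of $k$ components of equal variance. Suppose that these are uncorrelated with each other and with the remaining IVs, and that each has the coefficients $(\bm\gamma_j,\Gamma_j)$. Entering the components separately replaces $[m_j]$ by $k[m_j/\sqrt k]$. The population fitted values of $\mathbf y$ and $\mathbf D$ do not change. We call a rule \emph{splitting-proof} if this operation never changes its answers. The weighted median and the weighted mode are splitting-proof.

\begin{theorem}[Only 2SLS is splitting-proof]\label{th:split}
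Let $P\ge2$, and let $F$ be splitting-proof and satisfy Assumptions \ref{as:inv}, \ref{as:pool} and \ref{as:form}. Then $F$ is not a selection rule, and on every uncorrelated model its only answer is $(\bm\gamma'\mathbf Q\bm\gamma)^{-1}\bm\gamma'\mathbf Q\bm\Gamma$.
\end{theorem}

\noindent For selection rules, the bookkeeping can decide the result completely.

\begin{corollary}\label{co:manip}
Let $P\ge2$ and let $F$ be a selection rule satisfying Assumptions \ref{as:inv}--\ref{as:rep}. In any uncorrelated model, any just-identified estimand can be made the unique answer by splitting $P$ of the IVs.
\end{corollary}

\noindent Splitting an IV into $k$ parts multiplies its term in $L_p$ by $k^{1-p/2}$. Among selection rules, this factor is largest for plurality and smallest for $p=1$.

\subsection{Oracle Selection with Weak Instruments}

For $0<p\le1$ the criterion $L_p$ is continuous in the reduced form, and an irrelevant IV adds only a constant to it. The rule can therefore be applied directly to estimates. Let $\hat{\bm\gamma}$ and $\hat{\bm\Gamma}$ be the least squares coefficients. Form $\hat m_j$ and $\hat L_p$ from them and from $\mathbf Z'\mathbf Z/n$.

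\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}
\item Let $\hat b$ be a just-identified estimator with the smallest value of $\hat L_p$.
\item Select $\hat{\mathcal V}=\{j:|\hat m_j(\hat b)|\le\xi_n\}$.
\item Compute 2SLS with the IVs in $\hat{\mathcal V}$, controlling for the others.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Oracle selection]\label{th:weak}
Fix $0<p\le1$, $J$, $P$, $\bm\beta$ and $\bm\alpha$. Let the first stage in \eqref{eq:model} be $\bm\gamma_n\to\bm\gamma_0$, at arbitrary rates, with $\bm\gamma_0$ of rank $P$. Suppose that $\mathbf Z'\mathbf Z/n\to_p\mathbf Q$ with $\mathbf Q$ positive definite, that $\mathbf Z'\bm\varepsilon/n\to_p\mathbf0$, and that $\mathbf Z'\mathbf u=O_p(\sqrt n)$. Suppose that $\bm\beta$ is the unique minimiser of $L_p$ for the coefficients $(\bm\gamma_0,\bm\gamma_0\bm\beta+\bm\alpha)$. If $\xi_n\to0$ and $\sqrt n\,\xi_n\to\infty$, then
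\[
\hat b-\bm\beta=O_p(n^{-1/2})\qquad\text{and}\qquad \Pr(\hat{\mathcal V}=\mathcal V)\to1 .
\]
The estimator of Algorithm \ref{alg} therefore equals the oracle 2SLS estimator with probability tending to one.
\end{theorem}

\noindent Many rows of $\bm\gamma_0$ may be zero, and many just-identified models may be singular in the limit. Weak invalid IVs may outnumber all the others. The identification condition is that of $F_p$, which neither implies nor follows from plurality.

\section{An Example with Two Regressors}\label{sec:ex}

The following example shows why a second regressor matters. Let $P=2$, and let $F$ be a selection rule satisfying Assumptions \ref{as:inv} and \ref{as:pool}. Consider the uncorrelated models
\begin{align*}
M_1&=[t+x]+[t-x]+[2-2t], & M_2&=[t]+[x]+[1-t-x],\\
M_3&=[t]+[-x]+[1-t+x], & M_4&=2[t]+[x].
\end{align*}
In each of the first three, the three functions sum to a nonzero constant. Every permutation of them is then induced by a reparametrisation of $(t,x)$. One of the three just-identified estimands is an answer, so all three are. In particular the origin is an answer of $M_1$, $M_2$ and $M_3$.

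All IVs in $M_4$ are valid at the origin. By pooling, the origin is the only answer of $M_1+M_2+M_3+M_4$. Now split $[2-2t]$ into four parts. The result is
\[
4[t]+4[1-t]+[t+x]+[t-x]+[1-t+x]+[1-t-x]+3[x].
\]
This model is unchanged by the substitution $t\mapsto1-t$. If $(0,0)$ is an answer, so is $(1,0)$. Splitting has therefore changed the set of answers.

The step that needs two regressors is the tie in $M_1$. Along the first regressor, one IV of strength two is balanced by two IVs of strength one. Precision weighting would require four.

\section{Conclusion}\label{sec:conc}

With at least two endogenous regressors and uncorrelated IVs, Assumptions \ref{as:inv}--\ref{as:form} leave a one-parameter family of rules, up to ties. Within it, plurality is singled out by independence from the distribution of the IVs, and 2SLS by independence from the way they are divided up. Precision weighting, which removes the dependence on bookkeeping with one regressor, is available to a selection rule only if one of the assumptions is given up. A researcher who keeps them has to treat the list of IVs as part of the identifying assumption.

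The classification does not cover rules that sometimes refuse to answer, rules of neither form (S) nor form (C), or rules that use information beyond second moments. The choice of $p$ in finite samples also remains open.

\appendix

\section{Extensions and Discussion}\label{app:disc}

\subsection{One regressor}

The criteria in \eqref{eq:scalar} are sums over IVs, and a reparametrisation multiplies each of them by a positive constant. Each is minimised at some $\beta_j$. The three rules thus satisfy Assumption \ref{as:inv}, strong pooling and (S), and they satisfy Assumption \ref{as:rep} with $k=5$. The proof of Corollary \ref{co:ext} shows that none of them is contained in an $F_p$. The median ignores $\mathbf Q$, and the two weighted rules are splitting-proof. Hence Theorem \ref{th:main}, Corollary \ref{co:plur} and Theorem \ref{th:split} all fail for $P=1$.

\subsection{Dropping an assumption}

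\emph{Pooling.} Maximise $\det\sum_{j:m_j(b)=0}\bm\gamma_j\bm\gamma_j'/\omega_j^2$ over $b$. By the Cauchy--Binet formula, this is family plurality with each just-identified model weighted by the squared determinant of its standardised first stage. It is a natural way to introduce the variances mentioned by \citet{AL}. The rule satisfies Assumptions \ref{as:inv} and \ref{as:rep} and (S), and it is splitting-proof. By Theorem \ref{th:split} it violates Assumption \ref{as:pool}.

\emph{Measurement error.} Maximise $\sum_{j:m_j(b)=0}\bm\gamma_j'\bm\Sigma_\varepsilon^{-1}\bm\gamma_j/\omega_j^2$, where $\bm\Sigma_\varepsilon$ is the covariance of the first-stage errors. This selection rule is splitting-proof and satisfies everything except Assumption \ref{as:inv}(c). Which IVs it declares valid depends on how accurately the regressors are measured.

\emph{Always answering.} Return $a$ if, for all $b\ne a$,
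\[
\sum_{j:m_j(a)=0}m_j(b)^2>\sum_{j:m_j(b)=0}m_j(a)^2 .
\]
At most one point qualifies, and for $P=1$ it is the weighted mode. Both sides are sums over IVs and are unaffected by splitting, so Assumptions \ref{as:inv} and \ref{as:pool} hold and the procedure is splitting-proof. In some models no point qualifies.

\section{Proofs}\label{app:proofs}

In Appendices \ref{app:order}--\ref{app:C}, $P\ge2$, all models are uncorrelated, and $F$ satisfies Assumptions \ref{as:inv}--\ref{as:form}. The proof of Theorem \ref{th:main}(i) has three parts.
\begin{enumerate}
\item We order IVs by how much they favour one point over another, and show that none carries infinitely more weight than a fixed reference IV.
\item We represent the order by a homogeneous function $H$ of two direct effects.
\item We use triangles of IVs to determine $H$, separately under (S) and (C).
\end{enumerate}

We call a just-identified estimand a \emph{vertex}, and put $e=(1,0,\dots,0)$. Assumption \ref{as:inv}(b) says that replacing every $m_j$ by $\lambda\,m_j\circ g$, for an affine bijection $g$ and $\lambda\neq0$, replaces $F$ by $g^{-1}(F)$. Define the triangle model
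\[
T=[q_1]+[q_2]+[q_3]+\sum_{l\ge3}[x_l],\qquad q_1=t,\quad q_2=x_2,\quad q_3=1-t-x_2 .
\]
It has three vertices $a_1,a_2,a_3$. At $a_i$ the function $q_i$ equals one and all the others vanish.

\subsection{An order on instruments}\label{app:order}

\begin{lemma}\label{le:sym}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If all IVs of a model $N$ are valid at $b$, then $F(N)=\{b\}$.
\item Under (S), $0$ and $e$ are answers of $[t]+[t-1]+X$, and $a_1,a_2,a_3$ are answers of $T$.
\item Under (C), $e/2$ is an answer of $[t]+[t-1]+X$, and $(a_1+a_2+a_3)/3$ is an answer of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The model $[t]+[t-1]+X$ is invariant under $b\mapsto e-b$. The model $T$ is invariant under the affine maps that permute the $q_i$ and change the signs of the $x_l$, $l\ge3$. These symmetries act transitively on the vertices, which gives (ii). Averaging an answer over them gives (iii).

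For (i), under (S) the point $b$ is the only vertex. Under (C) we average over the reflection through $b$, which preserves $N$. In both cases $b\in F(N)$. Pooling then gives $F(N)\subseteq F(N+N)=\{b\}$.
\end{proof}

Let $E$ be the real vector space with one basis element $[m]=[-m]$ for each affine function $m$ up to sign. Put $(\sigma m)(b)=m(e-b)$ and extend $\sigma$ linearly to $E$. Let $\K\subseteq E$ be the convex cone generated by
\begin{itemize}
\item the models $M$ with $0\in F(M)$,
\item the elements $[m]$ with $m(0)=0$,
\item the elements $\pm([m]+[\sigma m])$.
\end{itemize}
Write $U\succeq U'$ if $U-U'\in\K$, and $U\approx U'$ if both $U\succeq U'$ and $U'\succeq U$. Then $\sigma U\approx-U$. Consequently $M\preceq0$ if $e\in F(M)$, $[m]\preceq0$ if $m(e)=0$, and $[x_l]\approx0$ for every $l$.

If $g$ is a linear bijection with $ge=e$ and $\lambda\ne0$, the map $m\mapsto\lambda\,m\circ g$ commutes with $\sigma$. It therefore maps $\K$ onto itself.

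\begin{lemma}\label{le:proper}
$-[t]\notin\K$.
\end{lemma}

\begin{proof}
Otherwise $-[t]$ is a nonnegative combination of finitely many generators. The generators have integer coordinates, so the coefficients can be taken rational. Clearing denominators, we find an integer $i\ge1$ such that $M+N+i[t]$ is $\sigma$-invariant. Here $M$ is a sum of models with answer $0$, and $N$ is a sum of IVs valid at $0$. Either sum may be empty.

By pooling and Lemma \ref{le:sym}(i), the only answer of $M+(N+i[t]+X)$ is $0$. But this model is $\sigma$-invariant, so $e$ is an answer too.
\end{proof}

Put $\tau_0=0$ when working under (S) and $\tau_0=1$ when working under (C). Let $w=[t+\tau_0]$. Call $U\in E$ \emph{bounded} if $-Cw\preceq U\preceq Cw$ for some $C>0$.

\begin{lemma}\label{le:bounded}
We have $w\succeq[t]$, and $[\lambda(t+\tau_0)]\preceq kw$ for $0<\lambda\le2$. Every element of $E$ is bounded.
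\end{lemma}

\begin{proof}[Proof under (S)]
The model of Assumption \ref{as:rep} has the vertices $0$ and $e$, so $0$ is one of its answers. Since $[\lambda(t-1)]\approx-[\lambda t]$, this gives $[\lambda t]\preceq k[t]$.

Let $\ell_1,\dots,\ell_P$ be a basis of linear forms, let $a\in\{0,e\}$, and put $\ell_i^a=\ell_i-\ell_i(a)$. For $0<\lambda\le2$ and every $c\in\R$, the point $a$ is an answer of both
\begin{equation}\label{eq:two}
[\lambda\ell_1^a+c]+k[\ell_1^a]+\sum_{i\ge2}[\ell_i^a]
\qquad\text{and}\qquad
[\ell_1^a+\ell_2^a+c]+\sum_{i\ge1}[\ell_i^a].
\end{equation}
For $c\ne0$ these are reparametrisations of the model of Assumption \ref{as:rep} and of $T$. For $c=0$, Lemma \ref{le:sym}(i) applies. The two models are thus $\succeq0$ for $a=0$ and $\preceq0$ for $a=e$.

Call a linear form $\ell$ \emph{tame} if $[\ell+c]$ is bounded for all $c$. The zero form is tame, since $[c]\approx0$. The elements $[t]$, $[t-1]$ and $[x_l]$ are bounded, so the first model in \eqref{eq:two} shows that each coordinate form is tame.

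Any independent set of forms can be completed to a basis by coordinate forms. The first model then shows that $\lambda\ell$ is tame when $\ell$ is tame and $0<\lambda\le2$. By iteration and a change of sign, so is every multiple of $\ell$. The second model shows that the sum of two independent tame forms is tame. Hence all forms are tame.
\end{proof}

\begin{proof}[Proof under (C)]
Write $f(\lambda,\tau)=[\lambda(t+\tau)]$, so that $w=f(1,1)$ and $f(\lambda,\tau)\approx-f(\lambda,-1-\tau)$. Consider models of the form
\begin{equation}\label{eq:duel}
\sum_i[\lambda_it]+\sum_j[\lambda_j'(t-1)]+X .
\end{equation}
They are invariant under $x\mapsto-x$. By convexity, the first coordinates of the answers form a compact interval $I$, and $(z,0)$ is an answer for every $z\in I$.

Along a continuous path of such models, $I$ takes every intermediate value $z$. Indeed, the parameters at which $I$ meets $(-\infty,z]$ form a closed set, and so do those at which it meets $[z,\infty)$. The two sets cover the parameter interval, so they intersect when both are nonempty.

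Let $\tau>0$ and $\tau'>-1$, and suppose that $\tau/(\tau+\tau'+1)\in I$. Substitute $(t+\tau)/(\tau+\tau'+1)$ for $t$ in \eqref{eq:duel} and rescale. This gives the model $\sum_if(\lambda_i,\tau)+\sum_jf(\lambda_j',-1-\tau')+X$, which has the answer $0$. Hence
\begin{equation}\label{eq:transfer}
\sum_jf(\lambda_j',\tau')\preceq\sum_if(\lambda_i,\tau).
\end{equation}
We use this three times.

First, Lemma \ref{le:sym}(iii) gives
\begin{equation}\label{eq:mono}
f(1,\tau-1)\preceq f(1,\tau)\qquad(\tau>0).
\end{equation}
In particular $w\succeq[t]$.

Second, take the path $[t\cos\theta]+[(t-1)\sin\theta]+X$ for $0\le\theta\le\pi/2$. It starts with $I=\{0\}$ and ends with $I=\{1\}$. So for all $\tau>0$ and $\tau'>-1$ there is a $\lambda=\tan\theta\in(0,\infty)$ with
\begin{equation}\label{eq:compare}
f(\lambda,\tau')\preceq f(1,\tau).
\end{equation}
By upper hemicontinuity at $\theta=0$, this $\lambda$ is bounded away from zero when $(\tau,\tau')$ ranges over a compact set. Taking $\tau'=0$ shows that $f(1,\tau)\succeq0$ for all $\tau\ge0$.

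Third, for $0<\lambda\le2$ take the path
\[
k[t\cos\theta]+[\lambda(t-1)\cos\theta]+[(t-1)\sin\theta]+X .
\]
It starts with $I\subseteq(-\infty,1/3]$, by Assumptions \ref{as:inv}(a) and \ref{as:rep}, and ends with $I=\{1\}$. So $1/3\in I$ for some $\theta<\pi/2$. By \eqref{eq:transfer} with $\tau=\tau'=1$,
\[
f(\lambda,1)\preceq f(\lambda,1)+f(\tan\theta,1)\preceq kw .
\]
Rescaling and iterating shows that $f(\lambda,1)$ is bounded above for every $\lambda>0$.

By \eqref{eq:compare} with $\tau=1$, every $f(\lambda,\tau')$ with $\tau'>-1$ is bounded above. For $\tau'\le-1$ we have $f(\lambda,\tau')\preceq0$. Applying $\sigma$ gives lower bounds. Together with $[c]\approx0$, this shows that every IV that depends on $t$ alone is bounded.

Finally let $\ell\ne0$ be a linear form in $x$, and let $\lambda\ne0$. Then
\begin{equation}\label{eq:tri}
[c+\lambda t+\ell]+[c-\lambda t]+[c-\ell]\succeq0 .
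\end{equation}
For $c=0$ each term is valid at $0$. For $c\neq0$, adding $P-2$ suitable terms $[x_l]$ gives a reparametrisation of $T$ whose centroid is $0$.

Take $\lambda=-c\ne0$ in \eqref{eq:tri}. The first term is then valid at $e$, so $[c-\ell]$ is bounded below. Also $[\ell]\approx0$. By $\sigma$, all IVs that depend on $x$ alone are bounded. Now \eqref{eq:tri} bounds $[c+\lambda t+\ell]$ below, and $\sigma$ gives the upper bound.
\end{proof}

\subsection{The comparison function}

\begin{lemma}\label{le:H}
There are $p\ge0$ and $H:\R^2\to\R$ with
\[
H(r,r')=-H(r',r),\qquad H(\lambda r,\lambda r')=|\lambda|^pH(r,r'),\qquad H(\tau_0,\tau_0+1)=1,
\]
such that, for every model $M$, every $a\in F(M)$ and every $b\in\R^P$,
\begin{equation}\label{eq:win}
\Delta_M(a,b):=\sum_jH\big(m_j(a),m_j(b)\big)\ge0 .
\end{equation}
Moreover $H(r,r')=h([r+(r'-r)t])$ for a linear functional $h$ on $E$ that is nonnegative on $\K$.
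\end{lemma}

\begin{proof}
By Lemmas \ref{le:proper} and \ref{le:bounded}, $w\in\K$ and $-w\notin\K$. Hence $U\mapsto\inf\{c:U\preceq cw\}$ is finite and sublinear on $E$. By the Hahn--Banach theorem it dominates a linear functional. That functional is nonnegative on $\K$ and equals one at $w$. Let $\mathcal H$ be the set of all linear functionals with these two properties. It is convex. It is compact under pointwise convergence, because every element of $E$ is bounded.

For $\lambda>0$ and $s\in\R^{P-1}$ put $(G_{\lambda,s}m)(t,x)=\lambda\,m(t+s'x,x)$. These maps form an abelian group that preserves $\K$. If $G$ is one of them, then $G^{-1}w\preceq Cw$ for some $C>0$, so $h(Gw)\ge1/C$ on $\mathcal H$. Thus $h\mapsto(h\circ G)/h(Gw)$ maps $\mathcal H$ continuously into itself.

By Zorn's lemma there is a minimal nonempty compact convex set $\mathcal H_0\subseteq\mathcal H$ that is invariant under all these maps. Fix $G$. The Schauder--Tychonoff theorem gives a fixed point in $\mathcal H_0$, that is, an $h$ with $h\circ G=\chi h$ for some $\chi>0$. The members of $\mathcal H_0$ that satisfy this equation with the same $\chi$ form a compact convex set. This set is invariant because the group is abelian, so it is all of $\mathcal H_0$. Any $h\in\mathcal H_0$ therefore satisfies
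\[
h\circ G_{\lambda,s}=\chi(\lambda,s)\,h
\]
for all $\lambda$ and $s$, where $\chi$ is a positive character of the group. Fix such an $h$.

For each integer $i\neq0$, the functional $[m]\mapsto h([m(t,ix)])$ lies in $\mathcal H$. Its value at the bounded element $G_{1,s}w$ is $\chi(1,s)^i$. These values are bounded in $i$, so $\chi(1,s)=1$.

By Lemma \ref{le:bounded}, $\chi(\lambda,0)\le k$ for $\lambda\le1$. Applying this to the powers of $\lambda$ gives $\chi(\lambda,0)\le1$. So $\chi(\cdot,0)$ is nondecreasing and multiplicative, and $\chi(\lambda,0)=\lambda^p$ for some $p\ge0$.

Define $H$ from $h$ as in the statement. It is homogeneous and normalised as claimed, and it is antisymmetric because $h\circ\sigma=-h$. Put $\bar m(t,x)=m(t,-x)$. We claim that
\[
h([m])+h([\bar m])=2H\big(m(0),m(e)\big).
\]
If $m$ depends on $t$, maps $G_{1,s}$ remove the dependence of $m$ and of $\bar m$ on $x$, and the claim follows. If not, then $\bar m=\sigma m$ and both sides vanish.

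If $0\in F(M)$, then $M$ and its image under $m\mapsto\bar m$ both lie in $\K$. Summing the claim gives $\Delta_M(0,e)\ge0$. Any two distinct points can be moved to $0$ and $e$ by an affine bijection, which proves \eqref{eq:win}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}(i) for selection rules}

Here $H(0,r)=|r|^p$. Apply \eqref{eq:win} to $[t]+[1-t]+X$, with $a=0$ and $b=(1-r)e$. This gives
\begin{equation}\label{eq:lip}
H(1,r)\ge-|1-r|^p .
\end{equation}
Next apply it to $T$, with $a=a_1$ and $b=(a_2+a_3)/2$. This gives $-1+2\cdot2^{-p}\ge0$, so $p\le1$.

For $\{i,i',i''\}=\{1,2,3\}$ and any $b$, inequality \eqref{eq:lip} yields
\[
\Delta_T(a_i,b)\ge|q_{i'}(b)|^p+|q_{i''}(b)|^p-|q_{i'}(b)+q_{i''}(b)|^p+\sum_{l\ge3}|x_l|^p .
\]
The function $|\cdot|^p$ is subadditive. Subadditivity is strict for two nonzero arguments if $p<1$, and for arguments of opposite signs if $p=1$. Hence
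\begin{equation}\label{eq:strict}
\max_i\Delta_T(a_i,b)>0\quad\text{if}\quad
\begin{cases}
b\notin\{a_1,a_2,a_3\}, & p<1,\\
b\notin\operatorname{conv}\{a_1,a_2,a_3\}, & p=1.
\end{cases}
\end{equation}

We now show that
\begin{equation}\label{eq:cocycle}
H(r,r')=|r'|^p-|r|^p
\end{equation}
for all $r,r'$ if $p<1$, and whenever $rr'\ge0$ if $p=1$. The identity is known when $r$ or $r'$ is zero. So let both be nonzero. If $p=1$ we may take both positive, by homogeneity.

Suppose that $c=H(r,r')+H(r',0)+H(0,r)$ is not zero. Exchanging $r$ and $r'$ if necessary, assume $c>0$. Put $m=rq_1+r'q_2$, which takes the values $r,r',0$ at $a_1,a_2,a_3$. For positive integers $n_0,\dots,n_4$ consider
\[
M=n_0[m]+n_1[q_1]+n_2[q_2]+n_3[q_3]+n_4T .
\]
For $i\ne i'$,
\[
\Delta_M(a_i,a_{i'})=n_0H\big(m(a_i),m(a_{i'})\big)+n_{i'}-n_i .
\]
Take $n_0>2/c$. Choose $n_1,n_2,n_3$ so that $\Delta_M(a_1,a_2)$ and $\Delta_M(a_2,a_3)$ lie in $(0,1]$. The three cyclic comparisons sum to $n_0c$, so $\Delta_M(a_3,a_1)>0$ as well. By \eqref{eq:win} and antisymmetry, no $a_i$ is an answer of $M$, whatever $n_4$ is.

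The other vertices of $M$ form a finite set that does not depend on $n_4$, and $m$ vanishes at each of them. If $p=1$, the only zero of $m$ in the triangle is $a_3$, so they lie outside the triangle. Thus \eqref{eq:strict} applies to each of them, and for large $n_4$ none of them satisfies \eqref{eq:win}. Then $F(M)$ contains no vertex, contrary to (S). This proves \eqref{eq:cocycle}.

If $p<1$, \eqref{eq:win} now reads $L_p(b)\ge L_p(a)$ for all $b$. If $p=1$, it gives this inequality for all $b$ near $a$, since then $m_j(a)m_j(b)\ge0$ for every $j$. A local minimiser of the convex function $L_1$ is a global one. \qed

\subsection{Proof of Theorem \ref{th:main}(i) for continuous rules}\label{app:C}

Put $\psi(\tau)=H(\tau,\tau+1)=h(f(1,\tau))$, so that $\psi(1)=1$. From the proof of Lemma \ref{le:bounded}, $\psi\ge0$ on $[0,\infty)$. By \eqref{eq:mono}, $\psi$ is nondecreasing on the nonnegative integers. By \eqref{eq:compare}, it lies between two positive constants on $[1,4]$.

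Apply \eqref{eq:win} to $T$ at its centroid, and use homogeneity. For $r\ne0$ this gives
\begin{equation}\label{eq:three}
\sum_{i=1}^3H(r,r+v_i)\ge0\qquad\text{whenever } v_1+v_2+v_3=0 .
\end{equation}

\emph{Step 1: the order of growth of $\psi$.} Use \eqref{eq:three} with $r=2\tau+2$ and $v=(1,1,-2)$, and with $r=2\tau$ and $v=(2,-1,-1)$. For $\tau>0$,
\[
\psi(2\tau+2)\ge2^{p-1}\psi(\tau),\qquad \psi(2\tau-1)\le2^{p-1}\psi(\tau).
\]
The map $\tau\mapsto2\tau+2$ doubles $\tau+2$, and its iterates starting from $[1,4)$ cover $[1,\infty)$. The map $\tau\mapsto2\tau-1$ doubles $\tau-1$, and its iterates starting from $[2,3)$ cover $[2,\infty)$. So there are constants $0<c<C$ with
\begin{equation}\label{eq:growth}
c\,\tau^{p-1}\le\psi(\tau)\le C\tau^{p-1}\qquad(\tau\ge2).
\end{equation}
Since $\psi\ge1$ on the positive integers, $p\ge1$.

\emph{Step 2: a derivative of $H$.} We do not know that $H$ is measurable, so we use a generalised limit $\Lim_{s\to\infty}$. This is a positive, translation-invariant linear functional on all real functions that are bounded for large $s$, and it extends the ordinary limit \citep[Chapter II]{Banach}. For $v>0$,
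\[
sH(1,1+v/s)=v^ps^{1-p}\psi(s/v),\qquad
sH(1,1-v/s)=-v^ps^{1-p}\psi\big((s-v)/v\big).
\]
By \eqref{eq:growth}, both are bounded for large $s$. So $\Phi(v)=\Lim_{s\to\infty} sH(1,1+v/s)$ is defined for all real $v$, and $\Phi(v)\ge cv$ for $v>0$.

The second function above equals minus the first evaluated at $s-v$, times a factor that tends to one. Hence $\Phi$ is odd. By \eqref{eq:three}, $\Phi(v_1)+\Phi(v_2)\ge\Phi(v_1+v_2)$, and changing all signs gives equality. An additive function that is positive on $(0,\infty)$ is linear. So $\Phi(v)=\kappa v$ with $\kappa>0$.

\emph{Step 3: the first-order condition.} Let $a\in F(M)$ and $\delta\in\R^P$. Put $r_j=m_j(a)$ and $d_j=m_j(a+\delta)-r_j$. By \eqref{eq:win}, for $s>0$,
\[
0\le s\,\Delta_M(a,a+\delta/s)=\sum_{r_j\ne0}|r_j|^p\,sH\Big(1,1+\frac{d_j}{r_js}\Big)+s^{1-p}\psi(0)\sum_{r_j=0}|d_j|^p .
\]
If $p>1$, the generalised limit gives $\sum_j|r_j|^{p-1}\sgn(r_j)d_j\ge0$ for every $\delta$. So $a$ minimises the convex function $L_p$.

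If $p=1$, it gives
\[
\kappa\sum_{r_j\ne0}\sgn(r_j)d_j+\psi(0)\sum_{r_j=0}|d_j|\ge0 .
\]
All directional derivatives of $L_1$ at $a$ are then nonnegative, provided that $\kappa\ge\psi(0)$. To check this, let $\tau\ge1$, $i=\lfloor\tau\rfloor+1$ and $v=\tau/i$. Inequality \eqref{eq:three} with $r=\tau$ and the increments $(1,-v,v-1)$ gives
\[
\psi(\tau)\ge v\,\psi(i-1)+(1-v)\,\psi\Big(\frac{\tau}{1-v}-1\Big)\ge v\,\psi(0).
\]
As $\tau\to\infty$ we have $v\to1$, so $\kappa=\Lim_{s\to\infty}\psi(s)\ge\psi(0)$. \qed

\subsection{The remaining parts of Theorem \ref{th:main}}

\emph{Uniqueness of $p$.} Given $p<p'$, choose positive integers with $2^p<i/i'<2^{p'}$. In the model $i[t]+i'[2(t-1)]+X$, all minimisers of $L_p$ have $t<1/2$, and all minimisers of $L_{p'}$ have $t>1/2$.

\emph{Part (ii).} Let $M$ be any model with $J$ IVs, and let $M^\circ$ be the uncorrelated model with the same functions $m_j$. Suppose that $a\in F(M)$ does not minimise $L_p$. Let $N$ be an uncorrelated model whose IVs are all valid at $a$. For a large integer $i$, the point $a$ does not minimise $L_p$ in $iM^\circ+N$ either. By part (i), this model has an answer $b\ne a$.

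Form a large model from $iJ$ copies of $M$ and $J$ copies of $N$, with different copies uncorrelated. By pooling, its only answer is $a$.

Now regroup its IVs into $J$ sets. Set number $g$ receives one copy of $N$ and, from copy number $c$ of $M$, the IV with index $j\equiv c+g\pmod J$. Each set contains one IV from each copy of $M$, and contains each index $i$ times. Each set therefore gives the uncorrelated model $iM^\circ+N$. Repeated use of strong pooling makes $b$ an answer of the large model, which is a contradiction.

\emph{The converse.} For $p\ge1$, $L_p$ is convex and jointly continuous in $b$ and $(\bm\gamma,\bm\Gamma)$. It tends to infinity with $\|b\|$, locally uniformly in $(\bm\gamma,\bm\Gamma)$. This gives (C).

Let $p\le1$, and suppose that $b$ is not a vertex. Take a line through $b$ along which the IVs valid at $b$ stay valid. Some $m_j$ is not constant on it. On this line $L_p$ is concave between consecutive zeros of the nonconstant $m_j$, and it does not decrease as one moves outward from the extreme zeros. So one of these zeros is at least as good as $b$, and its valid IVs have higher rank. Repeating the step, we reach a vertex that is at least as good as $b$. There are finitely many vertices, so one of them is a minimiser. This gives (S).

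The changes in Assumption \ref{as:inv} at most reparametrise $L_p$ and multiply it by a positive constant. Strong pooling holds because $L_p$ is additive over $A$ and $B$. If all IVs in $B$ are valid at $b$, their part of $L_p$ vanishes only at $b$, which gives the tie-breaking clause. Assumption \ref{as:rep} holds with $k=3$ for $p\le1$. For $p>1$ the minimiser satisfies $t/(1-t)=(\lambda^p/k)^{1/(p-1)}$, so any $k\ge2^{2p-1}$ works. \qed

\subsection{Proofs of Theorem \ref{th:split} and the corollaries}

\begin{proof}[Proof of Corollary \ref{co:plur}]
In an uncorrelated model, changing the variance of one IV rescales its $m_j$. So the models $[t]+[\lambda(t-1)]+X$ have the same answers for all $\lambda>0$. If $p>0$, the minimisers of $L_p$ have $t<1/2$ for $\lambda<1$ and $t>1/2$ for $\lambda>1$. Hence $p=0$. Neither $F$ nor $F_0$ depends on $\mathbf Q$, so the inclusion holds for all models.
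\end{proof}

\begin{proof}[Proof of Corollary \ref{co:ext}]
By Theorem \ref{th:main}, the first coordinate of an answer of $M+X$ minimises $L_p$ for $M$. For $3[t]+[2(t-1)]$, both weighted rules return only $t=1$, which minimises no $L_p$. For $[t]+[t-1]+[3(t-2)]$ the median is $1$, and $L_p(2)<L_p(1)$ if $p>0$. For $2[t]+[t-1]+[t-2]+[t-3]$ the median is $1$, and $L_0(0)<L_0(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:split}]
Section \ref{sec:ex} shows that (S) is impossible for $P=2$. For $P>2$, add $\sum_{l\ge3}[x_l]$ to each of the four models there. So (C) holds.

The model of Assumption \ref{as:rep} is obtained by splitting $[\sqrt k\,t]+[\lambda(t-1)]+X$. Its answers thus have the same first coordinates as those of $[t]+[\lambda k^{-1/2}(t-1)]+X$. Lemma \ref{le:sym} did not use Assumption \ref{as:rep}. By its part (i) and upper hemicontinuity, these coordinates tend to zero as $k\to\infty$, uniformly in $\lambda\le2$. Hence Assumption \ref{as:rep} holds, and Theorem \ref{th:main} gives an exponent $p\ge1$.

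The point $e/2$ is an answer of $[t]+[t-1]+X$, and therefore of $4[t/2]+[t-1]+X$. So $t=1/2$ minimises $2^{2-p}|t|^p+|1-t|^p$. This forces $p=2$. For diagonal $\mathbf Q$ we have $L_2(b)=(\bm\Gamma-\bm\gamma b)'\mathbf Q(\bm\Gamma-\bm\gamma b)$, whose only minimiser is the stated one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:manip}]
Here $p\le1$. Let $a$ be a vertex. Choose $P$ IVs that are valid at $a$ and have independent first stages, and split each into $i$ parts. By subadditivity of $|\cdot|^p$, the new criterion satisfies
\[
L_p(a+\delta)-L_p(a)\ge\big(c\,i^{1-p/2}-C\big)\|\delta\|^p ,
\]
with constants $c>0$ and $C$ that do not depend on $i$ or $\delta$. For large $i$, $a$ is the only minimiser.
\end{proof}

\subsection{Proof of Theorem \ref{th:weak}}

The argument is the usual perturbation bound for subadditive criteria. Let $L_p$ be the criterion of the limiting model. We first show that, for some $c>0$,
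\begin{equation}\label{eq:sharp}
L_p(\bm\beta+\delta)-L_p(\bm\beta)\ge c\|\delta\|^p\qquad\text{for all }\delta .
\end{equation}
For $p=1$ and small $\delta$, this holds because $L_1$ is piecewise linear with a unique minimiser. For $p<1$, the unique minimiser is a vertex. The valid IVs thus contribute at least a multiple of $\|\delta\|^p$, while the invalid ones change by $O(\|\delta\|)$ for small $\delta$. For large $\delta$, subadditivity gives $L_p(\bm\beta+\delta)\ge\sum_j|\bm\gamma_{0j}'\delta/\omega_j|^p-L_p(\bm\beta)$, and $\bm\gamma_0$ has rank $P$. Continuity and uniqueness cover the remaining compact range.

We have $\hat{\bm\Gamma}-\hat{\bm\gamma}\bm\beta=\bm\alpha+\bm\eta$, where $\bm\eta=(\mathbf Z'\mathbf Z)^{-1}\mathbf Z'\mathbf u=O_p(n^{-1/2})$. Also $\hat{\bm\gamma}\to_p\bm\gamma_0$ and $\hat\omega_j\to_p\omega_j$. By subadditivity,
\begin{align*}
\hat L_p(\bm\beta+\delta)-\hat L_p(\bm\beta)\ge{}&\sum_j\hat\omega_j^{-p}\big(|\alpha_j-\bm\gamma_{0j}'\delta|^p-|\alpha_j|^p\big)\\
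&-\sum_j\hat\omega_j^{-p}\big(2|\eta_j|^p+\|\hat{\bm\gamma}_j-\bm\gamma_{0j}\|^p\|\delta\|^p\big).
\end{align*}
Each bracket in the first sum is at most $\|\bm\gamma_{0j}\|^p\|\delta\|^p$ in absolute value. So replacing $\hat\omega_j$ by $\omega_j$ there costs $o_p(1)\|\delta\|^p$. By \eqref{eq:sharp}, uniformly in $\delta$,
\[
\hat L_p(\bm\beta+\delta)-\hat L_p(\bm\beta)\ge(c-o_p(1))\|\delta\|^p-O_p(n^{-p/2}).
\]

With probability tending to one, $\hat{\bm\gamma}$ has rank $P$. Then $\hat b$ is a global minimiser of $\hat L_p$, since a minimiser can be found among the vertices. Hence $\hat b-\bm\beta=O_p(n^{-1/2})$.

It follows that $\hat m_j(\hat b)=O_p(n^{-1/2})$ for $j\in\mathcal V$, and that $\hat m_j(\hat b)\to_p\alpha_j/\omega_j\ne0$ for $j\notin\mathcal V$. The conditions on $\xi_n$ give $\Pr(\hat{\mathcal V}=\mathcal V)\to1$. \qed

\end{document}
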